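# QUADRATIC WASSERSTEIN ESTIMATION OF A MIXED MEASURE ON THE SQUARE: THE COST OF ATOMS, LINES AND FRACTAL PARTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent points of the square $\Omega=[0,1]^2$ with common law

$$\mu=f\,dx+\sum_{j=1}^{q}a_j\delta_{w_j}+\sum_{i=1}^{q'}\varphi_i\,d\lambda_i+\sum_{k=1}^{q''}\kappa_k. \tag{1}$$

Here $f$ is continuous and positive, $\lambda_i$ is the length measure on a segment, $\varphi_i\ge0$ is continuous, and the $\kappa_k$ are regular measures on Cantor sets or fractal arcs, separated from the other singular parts. Without the last sum, (1) is the model of (Sabre, 2006), restricted to a square and to a positive $f$. That paper estimates $f$, the amplitudes $a_j$ and the densities $\varphi_i$ separately and pointwise.

We ask how accurately the whole measure $\mu$ can be recovered, and how much of the error is due to each part. This requires a loss that can compare masses of different dimensions. We use the quadratic Wasserstein distance: $W_2^2(\nu,\mu)$ is the smallest integral of $|x-y|^2$ against a coupling of $\nu$ and $\mu$.

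For the empirical measure $\mu_n$ of a law without singular part, this is the planar random matching problem. The order $\log n/n$ goes back to (Ajtai, Komlós and Tusnády, 1984). For the uniform law, the limit

$$\frac n{\log n}\,\mathrm E\,W_2^2(\mu_n,\mu)\to\frac1{4\pi}$$

was proved in (Ambrosio, Stra and Trevisan, 2019), following a prediction of (Caglioti et al., 2014). The closest result to ours is Theorem 1.1 of (Ambrosio, Goldman and Trevisan, 2022), which settles a conjecture of (Benedetto and Caglioti, 2020). For a Hölder density bounded away from zero on a bounded connected Lipschitz domain, the limit is the area divided by $4\pi$, whatever the density.

Other powers of the distance are treated in (Armegioiu et al., 2026), and fluctuations on the torus in (Feng and Mordant, 2026). Planar minimax rates for smooth densities are given, up to logarithms, in (Niles-Weed and Berthet, 2022) and (Divol, 2022). For costs $|x-y|^p$ in dimension $d>2p$, singular measures are negligible (Barthe and Bordenave, 2013). We know of no result on the planar quadratic constant for a law with a singular part.

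We find that singular parts change the leading term, and in different ways.

- An interior atom lying on no segment adds a random term, with mean $a_j(1-a_j)/(8\pi f(w_j))$. The normalized cost then has a nondegenerate limit law, which depends on the continuous density at the jump points.
- A segment adds nothing. It also cancels the term of any atom at which its density is positive.
- A Cantor part of dimension $s$ adds $\frac1{2\pi(4-s)}\int d\kappa/f$. A fractal arc of the same dimension adds the smaller amount $\frac{s-1}{2\pi s}\int d\kappa/f$.

When $f$ has smoothness $\beta$ and the singular support is known, we also obtain the exact local minimax constant. Smoothing divides the term $1/4\pi$ by $1+\beta$, and no estimator reduces the singular terms.

The linearization of $W_2$ by a negative Sobolev norm comes from the matching literature above and from (Peyre, 2018). The new difficulty is that a singular measure both creates fluctuations and helps to transport them. Our lower bounds therefore use test functions that are flat, or nearly flat, on the singular support. On an arc they are a quantitative version of the example of (Whitney, 1935), a function that is not constant on a connected set of critical points.

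Section 2 gives the assumptions and the limit law (Theorem 2.1). Section 3 gives the minimax results (Theorems 3.1 and 3.2). The proofs are in Section 4, and Section 5 contains examples.

## 2. THE EMPIRICAL ESTIMATE

### 2.1. *Assumptions*

The measure (1) is a probability measure, and any of its three sums may be empty. We assume the following throughout.

**(H1)** The function $f$ is continuous and positive on $\Omega$.

**(H2)** Each $\lambda_i$ is the length measure on a nondegenerate closed segment $L_i\subset\Omega$, and $\varphi_i\ge0$ is continuous on $L_i$. The segments may cross.

**(H3)** The points $w_j$ are distinct and $a_j>0$. Each atom is either *free*, meaning that it is interior to $\Omega$ and lies on no $L_i$, or *attached*, meaning that $w_j\in L_i$ and $\varphi_i(w_j)>0$ for some $i$. We write $J$ for the set of indices of the free atoms.

**(H4)** The supports of the $\kappa_k$ are disjoint compact subsets of the interior of $\Omega$, and they meet no atom and no segment. Each $\kappa=\kappa_k$, with support $K$, is of one of the following two types, for some constant $A$.

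*A dust of dimension $s\in(0,2)$.* We have

$$A^{-1}t^s\le\kappa(B(y,t))\le At^s\qquad(y\in K,\ 0<t\le1), \tag{2}$$

and, for each $t\in(0,1]$, the set $K$ can be partitioned into pieces of diameter at most $At$ at mutual distances at least $t$. We put $\alpha_k=1/(4-s)$.

*An arc of dimension $s\in(1,2)$.* The measure $\kappa$ is the image of a density on $[0,1]$, with values in $[A^{-1},A]$, under a map $\gamma$ satisfying

$$A^{-1}|t-t'|^{1/s}\le|\gamma(t)-\gamma(t')|\le A|t-t'|^{1/s}.$$

Then (2) holds with another constant. We put $\alpha_k=1-1/s$.

The natural measure on a strongly separated self-similar Cantor set is a dust. The natural measure on the von Koch curve is an arc. We denote by $\Sigma$ the union of the atoms, the segments and the supports of the $\kappa_k$. It is compact and has zero area.

### 2.2. *The limit law*

Put $\hat a_j=\mu_n(\{w_j\})$ and, for $\beta\ge0$,

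$$F(\mu)=\sum_{k=1}^{q''}\frac{\alpha_k}{2\pi}\int\frac{d\kappa_k}{f},\qquad
\Lambda_\beta(\mu)=\frac1{4\pi(1+\beta)}+F(\mu)+\sum_{j\in J}\frac{a_j(1-a_j)}{8\pi f(w_j)}.$$

**Theorem 2.1.** *Under (H1)–(H4),*

$$\mathrm E\left|\frac n{\log n}W_2^2(\mu_n,\mu)-\frac1{4\pi}-F(\mu)-\sum_{j\in J}\frac{n(\hat a_j-a_j)^2}{8\pi f(w_j)}\right|\longrightarrow0.$$

*Consequently $\frac n{\log n}\mathrm E\,W_2^2(\mu_n,\mu)\to\Lambda_0(\mu)$, and*

$$\frac n{\log n}W_2^2(\mu_n,\mu)\ \xrightarrow{\ d\ }\ \frac1{4\pi}+F(\mu)+\sum_{j\in J}\frac{G_j^2}{8\pi f(w_j)},$$

*where $(G_j)_{j\in J}$ is a centered Gaussian vector with covariances $a_j\mathbf 1_{j=j'}-a_ja_{j'}$.*

**Remark 2.1.** The constants have a common interpretation. Spreading a small excess mass $t$ from a disc of radius $r$ around $y$ costs about $t^2\log(1/r)/(2\pi f(y))$. The continuous part does this work down to a radius $r=n^{-\alpha}$, below which direct transport or transport along the singular support is cheaper. The exponent $\alpha$ is $1/2$ for the continuous part, $1/4$ for a free atom, $0$ for a segment and $\alpha_k$ for $\kappa_k$.

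## 3. THE SMOOTHED ESTIMATE AND THE MINIMAX RISK

Suppose now that $f$ belongs to the Hölder space $C^\beta(\Omega)$, with $\beta>0$, and that $\beta$ and $\Sigma$ are known. Divide $\Omega$ into squares of side $h=1/\lceil n^{1/(2+2\beta)}\rceil$. Let $P_h(x,y)$ be the kernel of the orthogonal projection of $L^2(\Omega)$ onto the functions that are polynomials of degree less than $\beta$ on each square. Define

$$\hat f_n(x)=\frac1n\sum_{i:\,X_i\notin\Sigma}P_h(x,X_i),\qquad \hat\mu_n=\hat f_n\,dx+\mu_n|_\Sigma .$$

If $\hat f_n$ takes a negative value, we put $\hat\mu_n=\mu_n$ instead. In both cases $\hat\mu_n$ is a probability measure.

For $\eta>0$, let $\mathcal U_\eta$ be the set of probability measures $\tilde\mu=\tilde f\,dx+\rho\,\mu|_\Sigma$ such that $\|\tilde f-f\|_{C^\beta}\le\eta$ and $\rho$ is a Borel function with $|\rho-1|\le\eta$.

**Theorem 3.1.** *Assume (H1)–(H4) and $f\in C^\beta(\Omega)$ with $\beta>0$. Then*

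$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \frac n{\log n}\sup_{\tilde\mu\in\mathcal U_\eta}\mathrm E_{\tilde\mu}W_2^2(\hat\mu_n,\tilde\mu)\le\Lambda_\beta(\mu).$$

The next theorem shows that this constant cannot be improved.

**Theorem 3.2.** *Under the same assumptions, for every $\eta>0$,*

$$\liminf_{n\to\infty}\ \frac n{\log n}\ \inf_{\hat\nu}\ \sup_{\tilde\mu\in\mathcal U_\eta}\mathrm E_{\tilde\mu}W_2^2(\hat\nu,\tilde\mu)\ge\Lambda_\beta(\mu),$$

*where $\hat\nu$ ranges over all estimators whose values are probability measures on $\mathbb R^2$.*

## 4. PROOFS

We write $\nu(u)=\int u\,d\nu$ and $\xi=\mu_n-\mu$. The letter $C$ denotes constants independent of $n$. The uniform probability on a square or segment $Q$ is $e_Q$, and $e=e_\Omega$. For a signed measure $\zeta$ and a positive measure $m$ on $\Omega$, put

$$\|\zeta\|_m=\sup\Big\{\zeta(u):\ u\in C_c^\infty(\mathbb R^2),\ \int|\nabla u|^2dm\le1\Big\}.$$

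We write $\|\zeta\|$ when $m=e$, and $\|\zeta\|_f$ when $m=f\,dx$. These are Hilbert norms wherever they are finite. For a square integrable Hilbert-valued function $Z$,

$$n\,\mathrm E\|\xi(Z)\|^2=\int\|Z\|^2d\mu-\|\mu(Z)\|^2. \tag{3}$$

We also need a truncated logarithm. Put $R=1/\log n$, and fix a smooth $\chi_0$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $r<R/4$ define

$$g_r(z)=\frac1{2\pi}\int_{|z|}^\infty\chi_0(t/r)\big(1-\chi_0(2t/R)\big)\frac{dt}t .$$

This function equals its maximum $g_r(0)$ for $|z|\le r$ and vanishes for $|z|\ge R$. Moreover,

$$g_r(0)=\frac{\log(R/r)}{2\pi}+O(1),\qquad\int|\nabla g_r|^2dz\le g_r(0),\qquad|\nabla^jg_r(z)|\le\frac{C_j}{(r+|z|)^{j}}\quad(j\ge1). \tag{4}$$

### 4.1. *Transport inequalities*

**Lemma 4.1.** *Let $\nu_0,\nu_1$ be probability measures.*

*(a) If they are carried by $\Omega$, $\nu_1-\nu_0=\zeta+\zeta'$, $\nu_0\ge m$, $\nu_1\ge m$ and $\nu_0\ge m'$, then*

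$$W_2(\nu_0,\nu_1)\le\|\zeta\|_m+2\|\zeta'\|_{m'}.$$

*(b) If $u\in C_c^\infty(\mathbb R^2)$ and $\|\nabla^2u\|_\infty\le b<1$, then*

$$W_2^2(\nu_0,\nu_1)\ge2(\nu_1-\nu_0)(u)-\frac1{1-b}\int|\nabla u|^2d\nu_0 .$$

*Proof.* (a) Put $\nu_t=(1-t)\nu_0+t\nu_1$. The Benamou–Brenier formula gives $W_2(\nu_0,\nu_1)\le\int_0^1\|\nu_1-\nu_0\|_{\nu_t}dt$; see inequality (10) of (Peyre, 2018), arXiv version. It remains to use $\nu_t\ge m$ and $\nu_t\ge(1-t)m'$.

(b) By Taylor's formula,

$$2(u(y)-u(x))\le2|\nabla u(x)||y-x|+b|y-x|^2\le\frac{|\nabla u(x)|^2}{1-b}+|y-x|^2.$$

Integrate this against a coupling. ∎

**Lemma 4.2.** *Fix $A,s>0$. Let $Q\subset\Omega$ be an axis-parallel square of side $\ell$, and let $\zeta$ be a signed measure on $Q$, of mass one, with $|\zeta|(B(x,t))\le A(t/\ell)^s$ for all $x,t$. Then $\|\zeta-e\|^2\le C\log(2/\ell)$. Moreover, for $y\in Q$ and as $\ell\to0$,*

$$\|\zeta-e\|_f^2\le\frac{1+o(1)}{2\pi f(y)}\log\frac1\ell,$$

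*uniformly for $y$ in a compact subset of the interior of $\Omega$.*

*Proof.* Let $u_k$ be obtained by averaging $u$ on the squares of the $k$th dyadic subdivision of $Q$. On each such square $Q'$, Poincaré's inequality gives $|u_{k+1}-u_k|\le C\|\nabla u\|_{L^2(Q')}$. Also $\sum_{Q'}|\zeta|(Q')^2\le C2^{-ks}$. By Cauchy–Schwarz,

$$|\zeta(u_{k+1}-u_k)|\le C2^{-ks/2}\|\nabla u\|_{L^2(Q)}.$$

Summing over $k$, we obtain

$$\|\zeta-e_Q\|\le C. \tag{5}$$

In the orthonormal cosine basis of $\Omega$, the coefficients $b_k$ of $e_Q$ satisfy $|b_k|\le2$ and $\sum b_k^2=\ell^{-2}$. Splitting the sum at $|k|=1/\ell$ gives

$$\|e_Q-e\|^2=\sum_{k\ne0}\frac{b_k^2}{\pi^2|k|^2}\le C\log\frac2\ell .$$

This proves the first assertion.

For the second, let $\omega_t$ be the uniform probability on the circle of center $y$ and radius $t$. Fix $t$ with $B(y,t)\subset\Omega$. Applying (5) in the square of side $2\ell$ centered at $y$ gives $\|\zeta-\omega_\ell\|\le C$. Applying it in $\Omega$ gives $\|\omega_t-e\|\le C_t$. Finally,

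$$(\omega_t-\omega_\ell)(u)=\int_{\ell<|x-y|<t}\frac{\nabla u(x)\cdot(x-y)}{2\pi|x-y|^2}\,dx,$$

so that $\|\omega_t-\omega_\ell\|_f^2\le\log(t/\ell)/(2\pi\inf_{B(y,t)}f)$. Let $\ell\to0$ and then $t\to0$. ∎

The following rough bounds are classical.

**Lemma 4.3.** *Let $\nu_N$ be the empirical measure of $N\ge1$ independent points with law $\nu$. Then $\mathrm E\,W_2^2(\nu_N,\nu)$ is at most:*

*(a) $C\ell^2N^{-1/2}$, if $\nu$ is carried by a square of side $\ell$;*

*(b) $C\ell^2N^{-1}\log(2N)$, if $\nu$ lies between two fixed positive multiples of the uniform law on that square;*

*(c) $C\ell^2N^{-1}$, if $\nu$ lies between two fixed positive multiples of the uniform law on an interval of length $\ell$.*

*Proof.* By scaling, take $\ell=1$. Part (a) is Theorem 1 of (Fournier and Guillin, 2015) with $p=d=2$.

For (b), use the grid of mesh $1/\lceil\sqrt N\rceil$ and replace each observation by the conditional law of $\nu$ on its square. This costs at most $2/N$, and the resulting measure has mean $\nu$. Apply Lemma 4.1(a) with $\zeta=0$ and $m'=\nu$, then (3) and Lemma 4.2.

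For (c), Lemma 4.1(a) bounds $W_2^2$ by a constant times the squared $L^2$ distance between the distribution functions, whose expectation is at most $1/N$. ∎

### 4.2. *Proof of Theorem 3.1 and of the upper bound in Theorem 2.1*

We treat both estimates together. In the empirical case we put $\beta=0$, $\hat\mu_n=\mu_n$ and $h=1/\lceil\sqrt n/\log n\rceil$. We first prove

$$\limsup_{n\to\infty}\frac n{\log n}\mathrm E\,W_2^2(\hat\mu_n,\mu)\le\Lambda_\beta(\mu). \tag{6}$$

*The segments.* Fix a small $\delta>0$. Cut each $L_i$ into finitely many closed subsegments on which $\varphi_i$ oscillates by at most $\delta/2$. Let $\Sigma_1$ be the union of those on which $\max\varphi_i\ge\delta$, and put $\Sigma_2=\bigcup_iL_i\setminus\Sigma_1$. For small $\delta$ all attached atoms lie in $\Sigma_1$, so $\mu(\Sigma_2)\le\sqrt2\,q'\delta$.

Put $m'=f\,dx+\mu|_{\Sigma_1}$. A point $y\in\Sigma_1$ belongs to a selected subsegment $I$, on which $\varphi_i\ge\delta/2$. Cauchy–Schwarz along $I$ bounds $\|\delta_y-e_I\|_{m'}$, and (5) bounds $\|e_I-e\|$. Hence

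$$\sup_{y\in\Sigma_1}\|\delta_y-e\|_{m'}\le C_\delta. \tag{7}$$

*The cells.* Partition $\Omega\setminus\Sigma_1$ into cells $D$ of three kinds, and discard those of zero mass.

(i) The sets $Q\setminus\Sigma$, where $Q$ belongs to the grid of mesh $h$.

(ii) For each arc, the images of consecutive intervals of length $\Delta=1/\lceil n^{s-1}\rceil$. Their diameters are of order $n^{-\alpha_k}$.

(iii) For each dust, each free atom and $\Sigma_2$, their intersections with the squares of the grid of mesh $\ell=1/\lceil n^{1/(4-s)}\rceil$. Here $s=0$ for an atom and $s=1$ for $\Sigma_2$. Each of these sets gives at most $C\ell^{-s}$ cells. We write $Q_D$ for the square of the cell $D$.

Let $\mu^D$ be the conditional law on $D$. For $y\in D$, put $\zeta_y=\mu^D$ in cases (i) and (ii), and $\zeta_y=e_{Q_D}$ in case (iii). When $\beta>0$, we take instead $\zeta_y=P_h(x,y)\,dx$ in case (i). This measure has mass one and density bounded by $Ch^{-2}$. Thus Lemma 4.2 applies to every $\zeta_y$.

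Let $\hat f$ be the density of $n^{-1}\sum_{X_i\notin\Sigma}\zeta_{X_i}$, and put $\bar f=\mathrm E\hat f$. If $\beta=0$, then $\bar f=f$. If $\beta>0$, then $\bar f-f$ is bounded by $Ch^\beta$ and has mean zero on each square, so its norm $\|\cdot\|$ is at most $Ch^{1+\beta}$ by Poincaré's inequality. In both cases,

$$\|(\bar f-f)\,dx\|_f\le Cn^{-1/2}. \tag{8}$$

Since $nh^2/\log n\to\infty$, Bernstein's inequality, applied to the finitely many coefficients of $\hat f$ on each square, shows that $\hat f\ge(1-\delta)f$ outside an event of probability $O(n^{-2})$. That event is negligible because $W_2^2\le2$, and all transport costs below are taken on its complement.

*Transport inside the cells.* Put $\nu_*=\sum_{\rm(iii)}\min(\mu_n(D),\mu(D))\,\mu^D$, and define the probability measures

$$\nu_0=f\,dx+\mu|_{\Sigma_1}+\sum_{\rm(ii)}\mu(D)\mu^D+\nu_*+\sum_{\rm(iii)}\xi(D)^-e_{Q_D},$$

$$\nu_1=\hat f\,dx+\mu_n|_{\Sigma_1}+\sum_{\rm(ii)}\mu_n(D)\mu^D+\nu_*+\sum_{\rm(iii)}\xi(D)^+e_{Q_D}.$$

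We transport $\mu$ to $\nu_0$, and $\hat\mu_n$ to $\nu_1$, cell by cell, conditionally on the counts $N_D=n\mu_n(D)$.

In case (iii), we first replace $\mu_n|_D$ by $\mu_n(D)\mu^D$, and then spread the mass $\xi(D)^\pm$ over $Q_D$. By Lemma 4.3(a) and the bound $\mathrm E|\xi(D)|\le\sqrt{\mu(D)/n}$, the expected cost for each set in (iii) is at most

$$C\sum_D\ell^2\sqrt{\mu(D)/n}\le C\ell^{2-s/2}n^{-1/2}\le C/n .$$

In case (ii), we apply Lemma 4.3(c) in the parameter interval and map the coupling by $\gamma$. By Jensen's inequality, one cell costs at most $Cn^{-1}\Delta^{2/s}N_D^{1-1/s}$. Since $\mathrm EN_D\le Cn\Delta$, the expected total is at most $C(\Delta/n)^{1/s}\le C/n$.

In case (i), there is nothing to move if $\beta>0$. If $\beta=0$, Lemma 4.3(b) bounds the expected total by $Cn^{-1}\log(2+Cnh^2)$. Altogether,

$$\mathrm E\,W_2^2(\mu,\nu_0)+\mathrm E\,W_2^2(\hat\mu_n,\nu_1)=O(\log\log n/n). \tag{9}$$

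*Transport between the cells.* Put $Z(y)=(\zeta_y-e)\mathbf 1_{y\notin\Sigma_1}$ and $Z'(y)=(\delta_y-e)\mathbf 1_{y\in\Sigma_1}$. Since $\xi(\Omega)=0$,

$$\nu_1-\nu_0=(\bar f-f)\,dx+\xi(Z)+\xi(Z').$$

Lemma 4.1(a) with $m=(1-\delta)f\,dx$, together with (8), gives

$$W_2(\nu_0,\nu_1)\le(1-\delta)^{-1/2}\|\xi(Z)\|_f+2\|\xi(Z')\|_{m'}+Cn^{-1/2}. \tag{10}$$

By (3) and (7), $\mathrm E\|\xi(Z')\|_{m'}^2\le C_\delta^2/n$. We apply Lemma 4.2 to $Z$, using its rough bound on $\Sigma_2$ and in an arbitrarily thin neighborhood of $\partial\Omega$. This gives

$$\frac1{\log n}\int\|Z\|_f^2\,d\mu\le\frac1{4\pi(1+\beta)}+F(\mu)+\sum_{j\in J}\frac{a_j}{8\pi f(w_j)}+C\delta+o(1), \tag{11}$$

with $C$ independent of $\delta$.

To bound $\|\mu(Z)\|_f$ from below, take $r=2n^{-1/4}$ and $u=\sum_{j\in J}a_jg_r(\cdot-w_j)/f(w_j)$. Near a free atom $w_j$, with cell $D$, the measure $\mu(Z)$ is $a_je_{Q_D}$ plus a bounded density, and $u$ is constant on $Q_D$. By (4),

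$$\|\mu(Z)\|_f^2\ge2\mu(Z)(u)-\int|\nabla u|^2f\,dx\ge\Big(\sum_{j\in J}\frac{a_j^2}{8\pi f(w_j)}-o(1)\Big)\log n. \tag{12}$$

Combine (3) and (9)–(12) by Minkowski's inequality, and let $\delta\to0$. This proves (6).

Finally, let $\beta>0$ and $\eta\le\frac12\min(1,\min f)$. For $\tilde\mu\in\mathcal U_\eta$, keep the same sets $\Sigma_1,\Sigma_2$ and the same cells. The densities $\tilde f$ are bounded below and bounded in $C^\beta$, and $1/2\le\rho\le3/2$. All the estimates above therefore hold uniformly on $\mathcal U_\eta$, with $\tilde f$, $\rho(w_j)a_j$ and $\rho\kappa_k$ in place of $f$, $a_j$ and $\kappa_k$. The resulting constant is at most $\Lambda_\beta(\mu)+C\eta$. This proves Theorem 3.1. ∎

### 4.3. *Construction of the test functions*

Fix $\beta\ge0$. We call *components* the continuous part (with $s=2$ and $\alpha=1/(2+2\beta)$), the free atoms (with $s=0$ and $\alpha=1/4$), and the $\kappa_k$ (with their own $s$ and $\alpha=\alpha_k$). Fix $\varepsilon>0$ smaller than all these exponents $\alpha$, and give each component the radius

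$$r=n^{-\alpha+\varepsilon}.$$

From now on constants may depend on $\varepsilon$, and $n$ is large.

Put $M=r^{-2}$ for a dust and $M=r^{-s}n^{1-s/2}$ for an arc. Then $M^2r^s$ equals $n^{1-(4-s)\varepsilon}$ and $n^{1-s\varepsilon}$ respectively. In both cases,

$$r^{-2}\le M\le n^{1-\varepsilon},\qquad M^2r^s\le n^{1-\varepsilon}. \tag{13}$$

**Lemma 4.4.** *Let $K$ be the support of a dust or of an arc, and let $K^r$ be its $r$-neighborhood. There is a smooth map $\Pi:\mathbb R^2\to\mathbb R^2$, equal to the identity outside $K^r$, such that*

$$|\Pi(x)-x|\le Cr,\qquad|\nabla\Pi|\le C,\qquad|\nabla^2\Pi|\le CMr,\qquad|\nabla^3\Pi|\le n^C,$$

*and $|\nabla\Pi|^2\le Cr^{2-s}$ on $K$.*

*Proof.* For a dust, take the partition of (H4) at scale $r$ and choose a point $y_D$ in each piece $D$. Let $\chi_D$ be a smooth cutoff, equal to $1$ on the $r/8$-neighborhood of $D$ and to $0$ outside its $r/3$-neighborhood, with $|\nabla^j\chi_D|\le C_jr^{-j}$. These cutoffs have disjoint supports. The map

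$$\Pi(x)=x+\sum_D\chi_D(x)(y_D-x)$$

has the required properties, and its derivative vanishes on $K$.

For an arc, let $\bar\gamma$ be the piecewise affine interpolation of $\gamma$ with step $1/\lceil r^{-s}\rceil$. Then $|\bar\gamma-\gamma|\le Cr$, and $\bar\gamma$ is Lipschitz with constant $Cr^{1-s}$. Put $\ell=n^{-1/2}\le r$. Using inverse-distance weights as in (Shepard, 1968), define

$$k(x,t)=(\ell^2+|x-\gamma(t)|^2)^{-2},\qquad w(x,t)=\frac{k(x,t)}{\int_0^1k(x,t')\,dt'},\qquad\Pi_0(x)=\int_0^1\bar\gamma(t)\,w(x,t)\,dt.$$

Let $x\in K^r$, let $\gamma(t_x)$ be a nearest point of $K$, and put $d=\ell+|x-\gamma(t_x)|\in[\ell,2r]$. The quantity $\ell+|x-\gamma(t)|$ is comparable to $d+|t-t_x|^{1/s}$. Hence $\int k(x,t)\,dt$ is of order $d^{s-4}$ and, since $s<2$,

$$\int_0^1|t-t_x|\,w(x,t)\,dt\le Cd^{4-s}\int_0^\infty\frac{t\,dt}{(d+t^{1/s})^4}\le Cd^s .$$

It follows that $|\Pi_0(x)-x|\le Cr$. Next, $|\nabla_x^jk|\le C_jd^{-j}k$, so $|\nabla_x^jw|\le C_jd^{-j}w$. Since $\int\nabla^j_xw\,dt=0$ for $j\ge1$, we obtain

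$$|\nabla^j\Pi_0(x)|\le\int_0^1|\bar\gamma(t)-\bar\gamma(t_x)|\,|\nabla^j_xw(x,t)|\,dt\le C_jr^{1-s}d^{s-j}.$$

In particular, $|\nabla\Pi_0|\le C$ and $|\nabla^2\Pi_0|\le Cr^{1-s}\ell^{s-2}=CMr$ on $K^r$. On $K$ we have $d=\ell$, so

$$|\nabla\Pi_0|^2\le Cr^{2-2s}n^{1-s}\le Cr^{2-s},$$

because $r^s\ge n^{1-s}$. Take $\Pi(x)=x+\chi(x)(\Pi_0(x)-x)$, where $\chi$ is a smooth cutoff equal to $1$ on $K^{r/2}$ and to $0$ outside $K^r$, with $|\nabla^j\chi|\le C_jr^{-j}$. ∎

We now choose a new family of disjoint cells $c$, each with a point $y_c\in c$ and a weight $\psi_c$.

- For the continuous part, the cells are the squares of a grid of mesh $r$ that are contained in $\{x\in\Omega:\operatorname{dist}(x,\Sigma\cup\partial\Omega)>\varepsilon\}$. The weight is a rescaled copy of a fixed $\psi\in C_c^\infty((0,1)^2)$ with $0\le\psi\le1$ and $\int\psi\ge1-\varepsilon$.
- A free atom is a single cell.
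- For a dust, the cells are the pieces at scale $r$.
- For an arc, they are the images of consecutive intervals of length $1/\lceil r^{-s}\rceil$.

In the last three cases $\psi_c=\mathbf 1_c$. Let $\Pi$ be the identity in the first two cases, and the map of Lemma 4.4 in the other two. Put

$$m_c=\mu(\psi_c),\qquad v_c(x)=\frac{g_r(\Pi(x)-y_c)}{f(y_c)},\qquad\Gamma_c=\frac{g_r(0)}{f(y_c)},\qquad\mathcal E(u)=\int|\nabla u|^2d\mu .$$

We have $m_c\ge r^s/C$, so there are at most $Cn$ cells. For non-atomic cells, $m_c\to0$ uniformly. The function $v_c$ takes values in $[0,\Gamma_c]$ and is supported in $B(y_c,2R)$. This ball lies in $\Omega$ and meets $\Sigma$ at most in the component of $c$. The function $v_c$ of a free atom has support disjoint from those of all the others.

By (4), $\Gamma_c=(\alpha-\varepsilon+o(1))\log n/(2\pi f(y_c))$. Put $b_n=\sum_cm_c(1-m_c)\Gamma_c$, and let $b_n'$ be the same sum over the non-atomic cells. Both are $O(\log n)$. Since $f$ is continuous and $\Sigma$ is a compact null set,

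$$\liminf_{\varepsilon\to0}\liminf_{n\to\infty}\frac{b_n}{\log n}\ge\Lambda_\beta(\mu),\qquad\liminf_{\varepsilon\to0}\liminf_{n\to\infty}\frac{b'_n}{\log n}\ge\frac1{4\pi(1+\beta)}+F(\mu). \tag{14}$$

**Lemma 4.5.** *Uniformly in $c$ and $x$:*

*(a) $\operatorname{Cov}_\mu(\psi_c,v_c)=(1+o(1))\,m_c(1-m_c)\Gamma_c$;*

*(b) $\mathcal E(v_c)\le(1+o(1))\Gamma_c$;*

*(c) $\max_c|\nabla^2v_c(x)|+\sum_cm_c|\nabla^2v_c(x)|^2\le Cn^{1-\varepsilon}$, and $|\nabla^3v_c|\le n^C$.*

*Proof.* (a) On the cell $c$ we have $|\Pi(x)-y_c|\le Cr$, so $v_c=\Gamma_c+O(1)$ there. Hence $\mu(\psi_cv_c)=m_c(\Gamma_c+O(1))$. The non-atomic mass of $B(y_c,2R)$ tends to zero uniformly, so $\mu(v_c)=(m_c+o(1))\Gamma_c$. Since $1-m_c$ is bounded away from zero, (a) follows.

For the continuous part and the atoms, (b) follows from (4), since $\nabla g_r(0)=0$. For these components, $|\nabla^2v_c|\le Cr^{-2}\le Cn^{1-2\varepsilon}$. An atom contributes at most $Cr^{-4}=Cn^{1-4\varepsilon}$ to the sum in (c), and the continuous part contributes at most $C\int(r+|z|)^{-4}dz\le Cr^{-2}$.

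Now consider a dust or an arc. By (2), the area of $K^r\cap B(x,t)$ is at most $Cr^{2-s}t^s$ for $t\ge r$. Summing over dyadic annuli and using $s<2$, we get, for every $x$,

$$\int\frac{d\kappa(z)}{(r+|x-z|)^2}\le Cr^{s-2},\qquad\int_{K^r}\frac{dz}{(r+|x-z|)^2}\le C. \tag{15}$$

The quantities $r+|\Pi(x)-y_c|$ and $r+|x-y_c|$ are comparable. By the chain rule,

$$|\nabla v_c(x)|\le\frac{C|\nabla\Pi(x)|}{r+|x-y_c|},\qquad|\nabla^2v_c(x)|\le\frac{CMr}{r+|x-y_c|}.$$

The region outside $K^r$ contributes at most $(1+o(1))\Gamma_c$ to $\mathcal E(v_c)$, by (4). By (15) and Lemma 4.4, the measures $f\,dx|_{K^r}$ and $\kappa$ each contribute $O(1)$. This proves (b).

By (15) again, the cells of this component contribute at most $CM^2r^s$ to the sum in (c), and we conclude by (13). The bound on the third derivatives follows from (4) and Lemma 4.4. ∎

Put $V(y)=\sum_c\psi_c(y)v_c$, which is a smooth function for each $y$, and put $\tau_c=(\log n/(nm_c))^{1/2}$.

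**Lemma 4.6.** *Let $\rho$ be a possibly random function with values in $[1/2,2]$ and $\mu(\rho)=1$. Given $\rho$, let the $X_i$ be independent with law $\rho\mu$. Let the $U_c$ be independent copies of a fixed centered variable with finite moments of all orders. Then the function*

$$u=\frac1n\sum_{i=1}^n\frac{V(X_i)-\mu(V)}{\rho(X_i)}+\sum_c\frac{U_c}{n\tau_c}v_c \tag{16}$$

*satisfies $\mathrm P(\|\nabla^2u\|_\infty>n^{-\varepsilon/4})=O(n^{-p})$ for every $p$.*

*Proof.* Fix $x$ and apply Lemma 4.5(c). Given $\rho$, the Hessian at $x$ of the first sum is a sum of independent centered terms. Each is bounded by $Cn^{-\varepsilon}$, and their total variance is at most $Cn^{-\varepsilon}$. In the second sum, the squared coefficients of the $U_c$ add up to

$$\frac1{n\log n}\sum_cm_c|\nabla^2v_c(x)|^2\le Cn^{-\varepsilon}.$$

Rosenthal's inequality, applied to each sum separately, gives $\mathrm E|\nabla^2u(x)|^p\le C_pn^{-p\varepsilon/2}$ for all $p\ge2$.

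The function $u$ is supported in $\Omega$, and $\|\nabla^3u\|_\infty\le n^C$ whenever $\max_c|U_c|\le n$. This last condition fails with probability smaller than any power of $1/n$. Markov's inequality and a union bound on a grid of mesh $n^{-C-1}$ finish the proof. ∎

### 4.4. *End of the proof of Theorem 2.1*

Take $\beta=0$ and $u=\sum_c\xi(\psi_c)v_c$. This is (16) with $\rho=1$ and $U_c=0$. By Lemmas 4.1(b) and 4.6, with probability tending to one,

$$W_2^2(\mu_n,\mu)\ge2\xi(u)-(1+o(1))\mathcal E(u). \tag{17}$$

Write $u=u'+u''$, where $u''$ collects the terms of the free atoms. The supports are disjoint, so $\mathcal E(u)=\mathcal E(u')+\mathcal E(u'')$.

*The non-atomic terms.* Lemma 4.5 and (3) give

$$\mathrm E\,\xi(u')=(1+o(1))\frac{b_n'}n,\qquad\mathrm E\,\mathcal E(u')\le(1+o(1))\frac{b_n'}n .$$

Both variables have the form $\iint H\,d\xi\,d\xi$, with respective kernels

$$\sum_cv_c(x)\psi_c(y)\qquad\text{and}\qquad\sum_{c,c'}\psi_c(x)\psi_{c'}(y)\int\nabla v_c\cdot\nabla v_{c'}\,d\mu,$$

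the sums being over the non-atomic cells. These kernels are bounded by $C\log n$. They vanish unless $y$ lies in a non-atomic cell and $|x-y|\le5R$. Therefore $\iint H^2d\mu\,d\mu=o(\log^2n)$.

Let $\tilde H$ be $H$ centered in each variable. Then $\iint H\,d\xi\,d\xi=n^{-2}\sum_{i,i'}\tilde H(X_i,X_{i'})$. Off the diagonal, terms belonging to different unordered pairs are uncorrelated, and the diagonal terms are independent. Thus

$$\operatorname{Var}\iint H\,d\xi\,d\xi\le\frac C{n^2}\iint H^2d\mu\,d\mu+\frac C{n^3}\|H\|_\infty^2=o\Big(\frac{\log^2n}{n^2}\Big).$$

So $u'$ contributes at least $b_n'/n-o_{\mathrm P}(\log n/n)$ to the right side of (17).

*The atoms.* For $c=\{w_j\}$ we have

$$\xi(v_c)=\Gamma_c(\hat a_j-a_j)+\xi(v_c\mathbf 1_{\Omega\setminus c}).$$

The last term is centered, with variance at most $Cn^{-1}R^2\log^2n=C/n$. By Lemma 4.5(b), this atom contributes at least $\Gamma_c(\hat a_j-a_j)^2-o_{\mathrm P}(\log n/n)$.

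*Conclusion.* Put

$$T_n=\frac n{\log n}W_2^2(\mu_n,\mu),\qquad Y_n=\frac1{4\pi}+F(\mu)+\sum_{j\in J}\frac{n(\hat a_j-a_j)^2}{8\pi f(w_j)}.$$

The sequence $Y_n$ is bounded in $L^2$. Since $\varepsilon$ is arbitrary, the bounds above and (14) show that $(Y_n-T_n)^+\to0$ in probability. As $T_n\ge0$, this convergence also holds in $L^1$. Moreover $\mathrm EY_n=\Lambda_0(\mu)$, so (6) gives $\limsup\mathrm E(T_n-Y_n)\le0$. Therefore

$$\mathrm E|T_n-Y_n|=\mathrm E(T_n-Y_n)+2\,\mathrm E(Y_n-T_n)^+\to0 .$$

The limit law follows from the central limit theorem for the frequencies $\hat a_j$. ∎

### 4.5. *Proof of Theorem 3.2*

We combine Lemma 4.1(b) with the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Let $p_0$ be the probability density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. Let the $\theta_c/\tau_c$ be independent with density $p_0$, and put

$$\rho_\theta=1+\sum_c\theta_c(\psi_c-m_c),\qquad\mu_\theta=\rho_\theta\,\mu .$$

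Since $\beta>0$, every component satisfies $\alpha s<1$. Hence $\max_c\tau_c\to0$, and $\|\rho_\theta-1\|_\infty\le2\max_c\tau_c\to0$. For the cells of the continuous part,

$$\tau_cr^{-\beta}\le C\sqrt{\log n}\;n^{-\varepsilon(1+\beta)}\to0.$$

Their weights are smooth bumps on disjoint squares, so the continuous density of $\mu_\theta$ tends to $f$ in $C^\beta$, uniformly in $\theta$. Thus every $\mu_\theta$ belongs to $\mathcal U_\eta$ for large $n$, and it suffices to bound the Bayes risk.

Draw the sample from $\mu_\theta$. The logarithmic derivative in $\theta_c$ of the joint density of $(\theta,X_1,\dots,X_n)$, relative to $d\theta\otimes\mu^{\otimes n}$, is

$$S_c=\sum_{i=1}^n\frac{\psi_c(X_i)-m_c}{\rho_\theta(X_i)}+\frac{U_c}{\tau_c},\qquad U_c=\frac{p_0'}{p_0}\Big(\frac{\theta_c}{\tau_c}\Big).$$

The $U_c$ are centered and have finite moments of all orders. The function $u=n^{-1}\sum_cS_cv_c$ is therefore of the form (16).

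Let $\hat\nu$ be any estimator. It does not depend on $\theta$, so integration by parts in $\theta_c$ gives

$$\mathrm E\big[S_c\,(\hat\nu-\mu_\theta)(v_c)\big]=\mathrm E\,\partial_{\theta_c}\mu_\theta(v_c)=\operatorname{Cov}_\mu(\psi_c,v_c).$$

By Lemma 4.5(a),

$$\mathrm E\,(\hat\nu-\mu_\theta)(u)=(1+o(1))\,b_n/n. \tag{18}$$

Next we bound the energy of $u$. The weights $\psi_c$ have disjoint supports, and the atoms' functions $v_c$ have supports disjoint from all the others. With Lemma 4.5(b), this gives

$$\int\mathcal E\big(V(y)-\mu(V)\big)\,d\mu(y)\le\sum_cm_c\mathcal E(v_c)-\sum_{c\ \rm atomic}m_c^2\mathcal E(v_c)\le(1+o(1))\,b_n .$$

Given $\theta$, the first sum in (16) is centered and the second is fixed. Since $\rho_\theta\to1$ uniformly,

$$\mathrm E\int|\nabla u|^2d\mu_\theta\le(1+o(1))\frac{b_n}n+\frac C{n\log n}\sum_cm_c\Gamma_c=(1+o(1))\frac{b_n}n+O\Big(\frac1n\Big). \tag{19}$$

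Put

$$\mathcal L=2(\hat\nu-\mu_\theta)(u)-(1-n^{-\varepsilon/4})^{-1}\int|\nabla u|^2d\mu_\theta .$$

By Lemma 4.1(b), $W_2^2(\hat\nu,\mu_\theta)\ge\mathcal L$ outside the exceptional event of Lemma 4.6. Since $\mathrm E\mathcal L^2\le n^C$ uniformly in $\hat\nu$, Cauchy–Schwarz shows that this event contributes $o(1/n)$ to $\mathrm E\mathcal L$. By (18) and (19),

$$\inf_{\hat\nu}\mathrm E\,W_2^2(\hat\nu,\mu_\theta)\ge\frac{b_n}n-o\Big(\frac{\log n}n\Big).$$

Letting $\varepsilon\to0$ and using (14) proves the theorem. ∎

## 5. EXAMPLES

Below, $N_1$ and $N_2$ are independent standard Gaussian variables. Each limit is that of $\frac n{\log n}W_2^2(\mu_n,\mu)$, in law.

*One jump.* Let $\mu=(1-a)\,dx+a\delta_w$, with $0<a<1$ and $w$ interior. The limit is

$$\frac1{4\pi}+\frac a{8\pi}N_1^2 .$$

Now move an arbitrarily small fixed fraction of the continuous mass onto a segment through $w$, uniformly. The limit becomes the constant $1/4\pi$.

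*Two equal jumps.* Let the singular part consist of two free atoms of amplitude $a$, with $f(w_1)=f(w_2)=f_0$. This is a bivariate analogue of the example simulated in (Sabre, 2006). The covariance matrix of $(G_1,G_2)$ has eigenvalues $a$ and $a(1-2a)$, so the limit is

$$\frac1{4\pi}+\frac a{8\pi f_0}\big(N_1^2+(1-2a)N_2^2\big).$$

*Sets of equal dimension.* Let half of the mass be uniform on $\Omega$, and let the other half be the natural measure on an interior set $K$. The limit is a constant, given in the following table.

| $K$ | Dimension | $4\pi\times$ limit |
|---|---|---|
| Segment | $1$ | $1$ |
| Four-corner Cantor set of ratio $1/4$ | $1$ | $5/3$ |
| von Koch curve | $\log_34$ | $3-\log_23\approx1.415$ |
| Product of two middle-third Cantor sets | $\log_34$ | $1+2/(4-\log_34)\approx1.730$ |

The dimension and the mass of a singular part therefore do not determine its cost.

## SUMMARY

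*Quadratic Wasserstein estimation of a mixed measure on the square: the cost of atoms, lines and fractal parts*

We study laws on the square made of a positive continuous density and finitely many singular parts: segments with continuous densities, atoms, and separated regular Cantor sets or fractal arcs. Each atom is either interior and off the segments, or lies where a segment has positive density. We find the limit law of the squared quadratic Wasserstein error of the empirical measure at the scale $\log n/n$. Atoms off the segments contribute a Gaussian quadratic form. Segments and the atoms on them contribute nothing, and fractal parts contribute explicit constants that differ between Cantor sets and arcs of the same dimension. For a Hölder density of known smoothness and a known singular support, we obtain the exact local minimax constant, in which the singular terms are unchanged.
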